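\documentclass[a4paper,11pt]{amsart}
\usepackage[text={445pt,610pt},centering]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{theoremAlph}{Theorem}
\renewcommand{\thetheoremAlph}{\Alph{theoremAlph}}

\newcommand{\RR}{\mathbb R}
\newcommand{\PD}{\mathrm{PD}}
\newcommand{\M}{\mathcal M}
\newcommand{\Cl}{\mathcal C}
\newcommand{\Spat}{\mathcal S}
\newcommand{\Risk}{\mathcal R}
\newcommand{\Fr}{\mathrm F}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\KL}{KL}

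\title[Statistical complexity of double Markovian distributions]{The statistical complexity of Gaussian double Markovian distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Gaussian vectors of length $n$ in which all but $O(n)$ pairs of variables are either independent or independent given the rest. The covariance matrix and its inverse may both be dense. If the eigenvalues are bounded away from zero and infinity, we prove that both are nevertheless close to sparse matrices. Consistent estimation in mean square is then possible exactly when the sample size grows faster than $\log n$. On the other hand, with polylogarithmically many hidden variables per observed variable, these distributions approximate every Gaussian in a dimension-free neighborhood of the standard one. No estimator converges at a polynomial rate, and for spatial graphs the optimal rate is a power of the logarithm, with limiting exponent~$-2$.
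\end{abstract}

\maketitle

\section{Introduction}

Write $\PD_n$ for the cone of real positive definite matrices indexed by $N=\{1,\dots,n\}$. For $\Sigma=(\sigma_{ij})\in\PD_n$ put $K=(k_{ij})=\Sigma^{-1}$. Given graphs $G$ and $H$ on $N$, the \emph{double Markovian model} $\M(G,H)$ of Boege, Kahle, Kretschmer and R\"ottger \cite{BKKR} consists of those $\Sigma$ for which $K$ vanishes on the non-edges of $G$ and $\Sigma$ vanishes on the non-edges of $H$. Our subject is the union of all such models in which the two graphs share few edges.

\begin{definition}
The \emph{common graph} of $\Sigma$ has an edge $ij$ whenever $i\neq j$ and $\sigma_{ij}k_{ij}\neq0$. For $s>0$ and $\kappa>1$, let $\Cl_n(s,\kappa)$ be the set of all $\Sigma\in\PD_n$ with spectrum in $[1/\kappa,\kappa]$ whose common graph has at most $sn$ edges.
\end{definition}

\subsection*{Sparsity and estimation}

Two main theorems of \cite{BKKR} say that $G\cap H$ governs the geometry of $\M(G,H)$. The decomposition theorem shows that different connected components of $G\cap H$ are independent. The dimension theorem bounds $\dim\M(G,H)$ by $n+|E_G\cap E_H|$, and shows that the model is smooth of this dimension if $G\cup H$ is complete. In particular, every member of $\Cl_n(s,\kappa)$ lies in a smooth model with at most $(s+1)n$ parameters. This geometry was studied with a view to inference, and so we ask whether few common edges make a distribution easy to learn.

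Given $T$ independent samples from $\mathcal N(0,\Sigma)$, the minimax risk over a class $\Cl\subseteq\PD_n$ is
\[
\Risk_T(\Cl)=\inf_{\widehat\Sigma}\ \sup_{\Sigma\in\Cl}\ \frac1n\,\mathbb E\,\|\widehat\Sigma-\Sigma\|_\Fr^2 .
\]
Here $\|\cdot\|_\Fr$ is the Frobenius norm, while $\|\cdot\|$ denotes the operator norm.

The cases where one of the graphs is complete are well understood. If $\Sigma$ has boundedly many non-zero entries in each row, or if $K$ does, then the squared error is $O(\log n/T)$, even in operator norm \cite{BL,CZ,CLZ}. Sums of a sparse matrix and the inverse of a sparse matrix are treated in \cite{JA}. Estimation under known constraints on complementary entries of $\Sigma$ and $K$ is developed in \cite{LZ}. We know of no result which assumes only that the entrywise product of $\Sigma$ and $K$ is sparse. The next example shows that this assumption is much weaker than sparsity of either factor.

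\begin{example}
Let $\chi$ be any $m\times m$ matrix of zeros and ones, let $J$ be the all-ones matrix, and let $U,\xi'\in\RR^m$ and $\xi\in\RR$ be independent standard normal. Put
\[
V=m^{-1/2}\one^\top U+\xi,\qquad Z=m^{-1/2}V\one-m^{-1}\chi U+\xi'.
\]
For the vector $(U,V,Z)$ one finds
\[
\Sigma_{UU}=I,\qquad K_{ZZ}=I,\qquad \Sigma_{ZU}=(J-\chi)/m,\qquad K_{ZU}=\chi/m.
\]
Hence every common edge contains $V$, although all entries of $\Sigma_{ZZ}$ and $K_{UU}$ are positive. The spectrum lies in a fixed compact subinterval of $(0,\infty)$. Thus one star supports $2^{m^2}$ different zero patterns.
\end{example}

\subsection*{Overview of results}

The first result extends the decomposition theorem from disconnected graphs to all sparse graphs, including expanders.

\begin{theoremAlph}[Theorem~\ref{t:local} and Corollary~\ref{c:compress}]
For all $\varepsilon,s,\kappa$ there is a number $D$, independent of $n$, with the following property. For each $\Sigma\in\Cl_n(s,\kappa)$ one can select at most $D$ positions in every row so that the sum of $\sigma_{ij}^2+k_{ij}^2$ over all other positions is at most $\varepsilon n$.
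\end{theoremAlph}

This determines when consistent estimation is possible.

\begin{theoremAlph}[Theorem~\ref{t:consistent}]
Fix $s$ and $\kappa$, and let $n\to\infty$. Then $\Risk_T(\Cl_n(s,\kappa))\to0$ if and only if $T/\log n\to\infty$. In this case thresholding the sample covariance matrix is consistent.
\end{theoremAlph}

A polylogarithmic increase in the number of variables removes all the structure found in Theorem~A.

\begin{theoremAlph}[Theorem~\ref{t:universal}]
For all $s,\kappa$ there are $c,C,\beta>0$ with the following property. Let $m\ge2$ and $0<\varepsilon\le1/2$, and let $\Sigma_0\in\PD_m$ satisfy $\|\Sigma_0-I\|\le c$. Then $\Sigma_0$ is within operator norm $\varepsilon$ of a principal submatrix of some $\Sigma\in\Cl_n(s,\kappa)$ with
\[
n\le C\,m\,(\log m)^\beta\log(1/\varepsilon).
\]
\end{theoremAlph}

So a family with quadratically many parameters is approximated by marginals of smooth models with almost linearly many. The remaining information is stored in the choice, for each pair, between marginal and conditional independence.

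The same construction limits the rate of estimation. Call a graph $F$ on $N$ \emph{$s$-spatial} if there are points $p_1,\dots,p_n$ in a Euclidean space of any dimension with
\begin{equation}\label{e:spatial}
\sum_{ij\in E_F}\|p_i-p_j\|^2\le sn,\qquad \sum_{i<j}e^{-\|p_i-p_j\|}\le sn .
\end{equation}
That is, on average edges are short and balls contain at most exponentially many points. Graphs of bounded range on a lattice are examples, for suitable $s$. Let $\Spat_n(s,\kappa)$ consist of the members of $\Cl_n(s,\kappa)$ whose common graph is $s$-spatial.

\begin{theoremAlph}[Theorems~\ref{t:upper} and~\ref{t:lower}]
For all $s,\kappa$ there are $\gamma$ and $C$ such that
\[
(\log T)^{-\gamma}\le\Risk_T(\Spat_n(s,\kappa))\le C(\log T)^{-2}
\]
whenever $T$ is large, $T\ge(\log n)^2$ and $n\ge T(\log T)^\gamma$. Any given $\gamma>2$ works once $\kappa$ is large enough. In the same range the minimax error in operator norm is bounded away from zero.
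\end{theoremAlph}

The lower bounds apply to $\Cl_n(s,\kappa)$ as well. They persist when the estimator is given a graph of bounded degree containing the common graph. In operator norm, therefore, a sparse common graph saves at most a polylogarithmic factor over the $O(n)$ samples that suffice with no structure at all. If $G$ and $H$ are both known, the risk drops to $O(1/T)$; see Example~\ref{ex:known}.

We do not determine the exact rate for the full class $\Cl_n(s,\kappa)$. Our bound on $D$ in Theorem~A is a tower of height $O(\log(1/\varepsilon))$, whereas the construction forces only exponential growth in a power of $1/\varepsilon$.

\section{Preliminaries on matrix functions and minimax bounds}

\subsection{The sum and the difference of $\Sigma$ and $K$}

We start with a standard inequality.

\begin{lemma}\label{l:lip}
If $g\colon\RR\to\RR$ is $\theta$-Lipschitz and $X,Y$ are symmetric, then for every matrix $M$,
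\[
\|g(X)M-Mg(Y)\|_\Fr\le\theta\,\|XM-MY\|_\Fr .
\]
\end{lemma}

\begin{proof}
In orthonormal eigenbases of $X$ and $Y$, the two matrices have entries $(g(x_i)-g(y_j))M_{ij}$ and $(x_i-y_j)M_{ij}$.
\end{proof}

The following substitution is Minty's change of variables \cite{Minty}, applied to the monotone map $\Sigma\mapsto-\Sigma^{-1}$. From now on $\theta=(\kappa^2-1)/(\kappa^2+1)$, which is less than~$1$.

\begin{lemma}\label{l:minty}
Let $\Sigma$ have spectrum in $[1/\kappa,\kappa]$, and put $A=\Sigma-K$ and $B=\Sigma+K$. Then $\|A\|\le\kappa$, and $B=g(A)$ for a $\theta$-Lipschitz function $g\colon\RR\to\RR$. The entries satisfy
\[
B_{ij}^2-A_{ij}^2=4\sigma_{ij}k_{ij},\qquad A_{ij}^2+B_{ij}^2=2(\sigma_{ij}^2+k_{ij}^2).
\]
\end{lemma}

\begin{proof}
Let $a=\kappa-1/\kappa$, so that $\|A\|\le a$. The matrix $B$ is positive definite and $B^2=A^2+4I$. Take $g(x)=(4+\min(x^2,a^2))^{1/2}$. Its Lipschitz constant is $a/\sqrt{a^2+4}=\theta$.
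\end{proof}

\subsection{Thresholding and Fano's inequality}

Let $(s_{ij})$ be the sample covariance matrix, and assume that the spectrum of $\Sigma$ lies in $[1/\kappa,\kappa]$. Bernstein's inequality \cite[Section~2.8]{Ver} gives an absolute constant $c_0>0$ with
\[
\mathbb P(|s_{ij}-\sigma_{ij}|>\lambda)\le2\exp(-c_0T\lambda^2/\kappa^2)\qquad\text{for }0<\lambda\le\kappa .
\]
Define $\lambda$ by
\begin{equation}\label{e:lambda}
\lambda^2=\kappa^2\log(2n^2T)/(c_0T).
\end{equation}
Following \cite{BL}, replace every $s_{ij}$ with $|s_{ij}|\le2\lambda$ by zero. Then move each eigenvalue to the nearest point of $[1/\kappa,\kappa]$. We call the result $\widehat\Sigma$ the \emph{thresholding estimator}.

\begin{lemma}\label{l:threshold}
If $\lambda\le\kappa$, then
\[
\frac1n\,\mathbb E\|\widehat\Sigma-\Sigma\|_\Fr^2\le\frac9n\sum_{i,j}\min(\sigma_{ij}^2,\lambda^2)+\frac{\kappa^2}T .
\]
\end{lemma}

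\begin{proof}
With probability at least $1-1/T$ we have $|s_{ij}-\sigma_{ij}|\le\lambda$ for all $i,j$. In that event each thresholded entry has error at most $3\min(|\sigma_{ij}|,\lambda)$. The second step is the projection onto a convex set containing $\Sigma$, so it does not increase the error. In every event the loss is at most $\kappa^2$.
\end{proof}

We write $\KL(\Sigma,\Sigma')$ for the Kullback--Leibler divergence of the centered Gaussians. For spectra in $[1/\kappa,\kappa]$,
\begin{equation}\label{e:kl}
\KL(\Sigma,\Sigma')\le\tfrac12\tr\bigl((\Sigma-\Sigma')(K'-K)\bigr)\le\tfrac{\kappa^2}2\|\Sigma-\Sigma'\|_\Fr^2 .
\end{equation}

\begin{lemma}[Fano's inequality, {\cite[Chapter~2]{Tsy}}]\label{l:fano}
Suppose that $M\ge16$ covariance matrices have pairwise distances at least $2\rho$ in some norm, and pairwise divergences at most $(\log M)/(4T)$. Then every estimator has, for one of these matrices, error at least $\rho$ with probability at least $1/2$.
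\end{lemma}

\section{Structure of the classes \texorpdfstring{$\Cl_n(s,\kappa)$}{C(s,kappa)}}

\subsection{The locality theorem}

Demko, Moss and Smith \cite{DMS} used polynomial approximation to prove that the inverse of a sparse matrix decays with graph distance. Here there is no sparse matrix to start from. Instead we use Lemma~\ref{l:minty} to improve a sparse approximation repeatedly. The theorem also allows the products $\sigma_{ij}k_{ij}$ to be only approximately sparse.

\begin{theorem}\label{t:local}
Let $\Sigma\in\PD_n$ have spectrum in $[1/\kappa,\kappa]$. Let $F$ be any graph on $N$ with degrees at most $\Delta$, let $d$ be its graph distance, and put
\[
\delta=\frac1n\sum_{d(i,j)>1}|\sigma_{ij}k_{ij}| .
\]
Define $r_0=1$ and $r_{t+1}=(4\Delta+4)^{r_t}$. Then, with $C_\kappa$ depending only on $\kappa$,
\[
\frac1n\sum_{d(i,j)>r_t}(\sigma_{ij}^2+k_{ij}^2)\le C_\kappa(\theta^{2t}+\delta)\qquad\text{for all }t\ge0 .
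\]
\end{theorem}

\begin{proof}
Take $A,B,g$ from Lemma~\ref{l:minty}. For $r\ge1$ let
\[
\alpha(r)=\Bigl(\frac1n\sum_{d(i,j)>r}A_{ij}^2\Bigr)^{1/2},\qquad
\beta(r)=\Bigl(\frac1n\sum_{d(i,j)>r}B_{ij}^2\Bigr)^{1/2}.
\]
That lemma gives $|\alpha(r)^2-\beta(r)^2|\le4\delta$, and hence
\begin{equation}\label{e:ab}
|\alpha(r)-\beta(r)|\le2\sqrt\delta .
\end{equation}

Let $r=r_t$, and obtain $S$ from $A$ by deleting all entries with $d(i,j)>r$. A row of $S$ has at most $(\Delta+1)^r$ non-zero entries, each of absolute value at most $\kappa$. So $\|S\|\le\kappa(\Delta+1)^r$.

By Jackson's theorem \cite[Theorem~1.4]{Riv}, a $1$-Lipschitz function on $[-x,x]$ is uniformly within $6x/L$ of a polynomial of degree at most $L$. With $L=(2\Delta+2)^r$ we obtain a polynomial $f$ such that $\|g(S)-f(S)\|\le6\kappa2^{-r}$. The entries of $f(S)$ vanish at distances greater than $Lr$, and $Lr\le r_{t+1}$. Lemma~\ref{l:lip} with $M=I$ now yields
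\[
\beta(r_{t+1})\le n^{-1/2}\|g(A)-f(S)\|_\Fr\le\theta\,\alpha(r_t)+6\kappa2^{-r_t}.
\]
Combine this with \eqref{e:ab} and $\alpha(r_0)\le\kappa$. By induction,
\[
\alpha(r_t)\le\theta^t\Bigl(\kappa+6\kappa\sum_{u\ge0}\theta^{-u-1}2^{-r_u}\Bigr)+\frac{2\sqrt\delta}{1-\theta}.
\]
As $r_u\ge2^u$, the series is bounded in terms of $\kappa$ alone. The quantity in the theorem equals $(\alpha(r_t)^2+\beta(r_t)^2)/2$, so one more use of \eqref{e:ab} finishes the proof.
\end{proof}

If $F$ is the common graph, then $\delta=0$, and letting $t\to\infty$ recovers the decomposition theorem of \cite{BKKR}.

\begin{corollary}\label{c:compress}
Theorem~A holds. For fixed $s$ and $\kappa$, the number $D$ is at most a tower of twos of height $O(\log(1/\varepsilon))$ as $\varepsilon\to0$.
\end{corollary}

\begin{proof}
At most $2sn/\Delta$ vertices of the common graph have degree greater than $\Delta$. Obtain $F$ by deleting all edges at these vertices. By Cauchy--Schwarz, $\sum_j|\sigma_{ij}k_{ij}|\le\kappa^2$ for every $i$, so $\delta\le4s\kappa^2/\Delta$. Choose $\Delta=O(1/\varepsilon)$ and $t=O(\log(1/\varepsilon))$ such that $C_\kappa(\theta^{2t}+4s\kappa^2/\Delta)\le\varepsilon$. Select the positions with $d(i,j)\le r_t$. Each row contains at most $r_{t+1}$ of them.
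\end{proof}

\subsection{Cancelling common edges}

We now build distributions with dense covariance blocks and few common edges. The basic operation removes one common edge by mixing its endpoints with those of many weaker edges, on which the product $\sigma_{ij}k_{ij}$ has the opposite sign.

\begin{lemma}\label{l:mix}
Let $h\ge2$ be a power of two and let $b=h^2$. There are orthogonal $b\times b$ matrices $Q,Q'$ such that
\[
Q\diag(1+h,1,\dots,1)Q'^\top\qquad\text{and}\qquad Q\diag(1-h,1,\dots,1)Q'^\top
\]
have disjoint supports.
\end{lemma}

\begin{proof}
Let $P$ be the Kronecker power of size $b$ of the $4\times4$ matrix $J/2-I$. It is symmetric and orthogonal, its entries are $\pm1/h$, and $P\one=\one$. Choose $Q$ with first column $\one/h$ and put $Q'=PQ$. The two matrices are then $(I\pm J/h)P=P\pm J/h$.
\end{proof}

The weaker edges come from graphical models on a cycle.

\begin{definition}
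Let $q\ge2$ and $\ell=2q+1$, and let $h\ge2$ be a power of two. A \emph{$(q,h)$-cycle} is a positive definite matrix $\Gamma$, indexed by $0,\dots,\ell$, with the following two properties. Off the diagonal, $\Omega=\Gamma^{-1}$ is supported on the pairs $\{i,i+1\}$ and on the \emph{chord} $\{0,\ell\}$. Moreover, there are numbers $\sigma>0>k$ with
\[
\Gamma_{2j-1,2j}=\sigma,\quad\Omega_{2j-1,2j}=k\quad(1\le j\le q),\qquad
\Gamma_{0\ell}=\frac\sigma{1+h},\quad\Omega_{0\ell}=\frac k{1-h}.
\]
\end{definition}

Positive multiples of a $(q,h)$-cycle are again $(q,h)$-cycles.

\begin{lemma}\label{l:cycle}
\leavevmode
\begin{enumerate}
\item For every $q\ge2$ there is a $(q,h)$-cycle with $h^2\le56q$.
\item There is a sequence of $(2,h)$-cycles, with $h$ varying, such that $\Gamma\to I$ and $k/\sigma\to-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\sh(x)=\sinh(\mu x)$ if $\mu>0$, and $\sh(x)=x$ if $\mu=0$. For a real number $z>\ell$ let $u(x)=\sh(z-x)$ and $\Gamma_{ij}=u(|i-j|)$. The function $\max(u,0)$ is convex on $[0,\infty)$ and decreases to zero. By P\'olya's criterion, $\Gamma$ is positive semidefinite.

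We compute its inverse. For $-1\le i\le\ell+1$ let $v_i=(u(|i-j|))_{0\le j\le\ell}$, and put $k=1/(u(1)-u(-1))<0$. The identity $u(x-1)+u(x+1)=2\cosh(\mu)u(x)$ gives
\begin{equation}\label{e:rec}
k\,\bigl(v_{i-1}+v_{i+1}-2\cosh(\mu)\,v_i\bigr)=e_i\qquad(0\le i\le\ell).
\end{equation}
The functions $u(x)$, $u(\ell-x)$ and $u(x+1)$ lie in the span of $e^{\mu x}$ and $e^{-\mu x}$, or in the span of $1$ and $x$ if $\mu=0$. The first two are linearly independent, since only the first vanishes at $z$. So $u(x+1)=c_1u(x)+c_2u(\ell-x)$, and evaluation at $z$ gives $c_2=-\sh(1)/\sh(2z-\ell)$. Consequently
\[
v_{-1}=c_1v_0+c_2v_\ell,\qquad v_{\ell+1}=c_1v_\ell+c_2v_0 .
\]
Inserting this into \eqref{e:rec} shows that $\Gamma$ is invertible. The off-diagonal entries of $\Omega$ are $k$ on each pair $\{i,i+1\}$, $c_2k$ on the chord, and zero elsewhere. It remains to arrange that the ratios
\[
\varphi=\frac{\Gamma_{12}}{\Gamma_{0\ell}}=\frac{\sh(z-1)}{\sh(z-\ell)},\qquad
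\psi=-\frac{\Omega_{12}}{\Omega_{0\ell}}=\frac{\sh(2z-\ell)}{\sh(1)}
\]
equal $h+1$ and $h-1$.

(1) Take $\mu=0$. The product $\varphi\psi$ equals $12q+3$ at $z=2\ell$ and tends to infinity with $z$. Choose a power of four $h^2$ in $[12q+4,48q+16]$, and then $z$ with $\varphi\psi=h^2-1$. Multiplying row and column $0$ of $\Gamma$ by $\varphi/(h+1)$ turns the two ratios into $h+1$ and $h-1$.

(2) Take $\ell=5$ and $\mu>0$. As $z$ increases from $5$, the ratio $\varphi$ strictly decreases from infinity, while $\psi$ strictly increases to infinity. Hence $\varphi-\psi=2$ has a unique solution $z(\mu)$, which is continuous in $\mu$. At this solution $\psi\ge\sinh(5\mu)/\sinh\mu$, which tends to infinity with $\mu$. So $h=\psi+1$ is a power of two for arbitrarily large $\mu$. Divide $\Gamma$ by $u(0)$. Its diagonal entries are now $1$, and $0<\Gamma_{ij}\le e^{-\mu|i-j|}$. The new values of $\sigma$ and $-k$ are $u(1)/u(0)$ and $u(0)/(u(-1)-u(1))$. Both are asymptotic to $e^{-\mu}$ as $\mu\to\infty$.
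\end{proof}

\subsection{Storing a sign matrix}

A \emph{sign matrix} is an $m\times m$ matrix with entries $\pm m^{-1/2}$. The next construction replaces a long connection by many shorter ones, recursively. In this respect it resembles the quantum repeaters of \cite{BDCZ}.

\begin{proposition}\label{p:store}
Fix $\Lambda\ge1$. For every $\kappa>1$ there is a $\beta$, and for every $\beta>2$ there is a $\kappa$, such that the following holds with some constants $C,\omega>0$.

Let $r\ge2$ and $m=2^r$. There is a graph $F$ with at most $Cmr^\beta$ vertices and degrees at most $C$. For every sign matrix $E$ with $\|E\|\le\Lambda$ there is a covariance matrix $\Sigma_E$ with spectrum in $[1/\kappa,\kappa]$ and common graph contained in $F$. They have these properties.
\begin{enumerate}
\item $\KL(\Sigma_E,\Sigma_{E'})=\frac{\omega^2}4\|E-E'\|_\Fr^2$. In both the Frobenius and the operator norm, the distance from $\Sigma_E$ to $\Sigma_{E'}$ is at least $\omega/2$ times the distance from $E$ to $E'$.
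\item There are two blocks $Z^+,Z^-$ of $m$ coordinates each such that $Z^--Z^+$ has covariance $\omega^2EE^\top+2I$.
\item There are points $p_i$ in a Euclidean space with $\|p_i-p_j\|\le C\log r$ for all edges $ij$ of $F$, and $\sum_je^{-\|p_i-p_j\|}\le C$ for all $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix $\zeta>0$ and a $(q,h)$-cycle $\Gamma$, scaled so that $k=-(1+\zeta^2)\sigma$. They are specified in Step~4. Put $b=h^2$ and $\omega=\zeta\sigma$, and let $R=q^t$ satisfy $r\le R<qr$.

The variables come in \emph{blocks} of size $m$, indexed by strings in $\{0,1\}^r$. Each block has a \emph{height} in $\{0,\dots,R\}$. Let $O_x$ act on $\RR^m=(\RR^2)^{\otimes r}$ by
\[
\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}
\]
on each of the first $\min(x,r)$ factors and trivially on the others. These matrices are commuting symmetric involutions. The matrix $O=O_R$ is a sign matrix. An entry of $O_{x-1}O_x$ vanishes unless its two strings agree outside position $x$.

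\smallskip
\emph{Step 1: the base system.} Let $U,\xi,\xi^+,\xi^-\in\RR^m$ be independent standard normal, and put
\[
V=\sigma OU+\xi,\qquad Z^\pm=\zeta V-\tfrac\omega2(O\pm E)U+\xi^\pm .
\]
The base system consists of $U$, at height $0$, and $V,Z^+,Z^-$, at height $R$. Its concentration matrix is that of the quadratic form
\[
\|U\|^2+\|V-\sigma OU\|^2+\sum_\pm\|Z^\pm-\zeta V+\tfrac\omega2(O\pm E)U\|^2 .
\]
Thus all concentration blocks among $V,Z^+,Z^-$ are multiples of $I$, and
\begin{gather}
\Sigma_{UU}=I,\qquad\Sigma_{VU}=\sigma O,\qquad K_{VU}=-(\sigma+\zeta\omega)O=kO,\label{e:link}\\
\Sigma_{Z^\pm U}=\tfrac\omega2(O\mp E),\qquad K_{Z^\pm U}=\tfrac\omega2(O\pm E).\label{e:mask}
\end{gather}
The contributions of $E$ to $K_{VU}$ cancel, which is the reason for using two blocks $Z^\pm$. The two matrices in \eqref{e:mask} have disjoint supports because $O$ and $E$ are sign matrices. So the only dense part of the common graph lies between $U$ and $V$.

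\smallskip
\emph{Step 2: the recursion.} We designate certain pairs of blocks as \emph{links}. A link joins heights $x<x'$, has covariance block $\sigma O_xO_{x'}$ and concentration block $kO_xO_{x'}$, and its \emph{span} $x'-x$ is a power of $q$. The first link is $(U,V)$, by \eqref{e:link}.

For each link of span greater than $1$, add $b-1$ new systems, independent of each other and of everything else. Each has blocks $0,\dots,\ell$, with heights
\[
x_{2j}=x_{2j+1}=x+j(x'-x)/q\qquad(0\le j\le q)
\]
and covariance blocks $\Gamma_{ij}O_{x_i}O_{x_j}$. This covariance matrix is orthogonally conjugate to $\Gamma\otimes I$, and its inverse has blocks $\Omega_{ij}O_{x_i}O_{x_j}$. Declare its pairs $(2j-1,2j)$ to be links. Their span is $(x'-x)/q$. Continue until all new links have span~$1$.

For a link of span greater than $1$, its \emph{lower group} consists of its lower block and the blocks numbered $0$ in its $b-1$ new systems. Its \emph{upper group} consists of its upper block and the blocks numbered $\ell$. All these groups are disjoint. Every other block forms a group by itself. The members of a group have equal heights and belong to different systems. Between the lower and the upper group of a link, the covariance and concentration matrices are
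\begin{equation}\label{e:groups}
\frac\sigma{1+h}\diag(1+h,1,\dots,1)\otimes O_xO_{x'},\qquad
\frac k{1-h}\diag(1-h,1,\dots,1)\otimes O_xO_{x'} .
\end{equation}
Apply $Q\otimes I$ to every lower group and $Q'\otimes I$ to every upper group, with $Q,Q'$ from Lemma~\ref{l:mix}. Let $\Sigma_E$ be the covariance matrix of the result.

\smallskip
\emph{Step 3: the common graph.} Consider two groups of different heights with non-zero concentration matrix between them. There are three cases.
\begin{itemize}
\item They are the two groups of a link of span greater than $1$. This case covers all chords. By \eqref{e:groups} and Lemma~\ref{l:mix}, no common edge joins them.
\item They are the group of $U$ and one of $Z^\pm$. After the rotation the blocks between them are multiples of those in \eqref{e:mask}. Again there is no common edge.
\item They are the two blocks of a link with heights $x-1$ and $x$. Common edges then join only strings which agree outside position $x$.
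\end{itemize}

At equal heights all concentration blocks are multiples of $I$, except inside the group of $U$. There all covariance blocks are multiples of $I$. So common edges at equal heights join equal strings. Before the rotation, each block has non-zero concentration with at most two other blocks of its height. Afterwards this number is at most $b(2b+1)$. Let $F$ consist of all edges allowed by this description. It does not depend on $E$, and its degrees are at most $3b^2$.

\smallskip
\emph{Step 4: size and spectrum.} There are $(q(b-1))^j$ links of span $q^{t-j}$. Hence the number $n_0$ of blocks satisfies
\[
n_0=4+(2q+2)(b-1)\sum_{j<t}(q(b-1))^j\le10(qb)^t=10R^{1+\log_qb}.
\]

Up to an orthogonal transformation independent of $E$, the matrix $\Sigma_E$ is the direct sum of the covariance of the base system and copies of $\Gamma$. The base system is obtained from a standard normal vector by a map $(I-W)^{-1}$, where $W^3=0$ and $\|W\|\le\sigma+2\zeta+\omega(1+\Lambda)$. So the spectrum of $\Sigma_E$ lies in a compact subinterval of $(0,\infty)$ independent of $r$ and $E$. This interval shrinks to $\{1\}$ as $\zeta\to0$ and $\Gamma\to I$.

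If $\kappa$ is given, choose $\zeta$ small and take a late member of the sequence in Lemma~\ref{l:cycle}(2). The scaling factor needed for $k=-(1+\zeta^2)\sigma$ is then close to $1$. Put $\beta=1+\log_2b$. If $\beta>2$ is given, take $\zeta=1$ and use Lemma~\ref{l:cycle}(1) with $q$ so large that $2+\log_q56\le\beta$.

Because of the direct sum, properties (1) and (2) can be checked in the base system. There $E$ affects only the conditional means of $Z^\pm$ given $(U,V)$, which gives the divergence. The distance bounds follow from \eqref{e:mask}. Finally, $Z^--Z^+=\omega EU+\xi^--\xi^+$, and the blocks $Z^\pm$ were not rotated.

\smallskip
\emph{Step 5: the points.} For integers $0\le j\le\log_2R$ and $c\in2^j\mathbb Z$ put $\phi_{jc}(x)=\max(0,2^j-|x-c|)$. For a string $a$, let $a^{jc}$ be the result of erasing all positions $y$ with $|y-c|\le2^j$. To the coordinate $a$ of a block $u$ of height $x$ assign
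\[
p(u,a)=2(\log n_0)\,e_u+24\sum_{j,c}\phi_{jc}(x)\,e_{j,c,a^{jc}},
\]
where the vectors $e$ are orthonormal.

Consider an edge between heights $x-1$ and $x$. For each $j$, at most two functions $\phi_{jc}$ are non-zero at one of these heights. Each of them changes by $1$, and position $x$ is erased in the corresponding strings. So every edge of $F$ has squared length $O((\log n_0)^2+\log R)=O((\log r)^2)$.

Now fix $(u,a)$, of height $x$. For another vertex $(u',a')$, let $w$ be the largest value of $|y-x|$ with $a_y\ne a'_y$, and put $w=0$ if $a=a'$. If $w\ge2$, choose $j$ with $3\cdot2^{j-1}<w\le3\cdot2^j$ and $c\in2^j\mathbb Z$ with $|x-c|\le2^{j-1}$. Then $a^{jc}\neq a'^{jc}$ and $\phi_{jc}(x)\ge w/6$, so the two points have distance at least $4w$. If $u\ne u'$, their distance is also at least $2\log n_0$. At most $2^{2w+1}$ strings $a'$ give a value up to $w$. Averaging the two distance bounds, we obtain
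\[
\sum_{u',a'}e^{-\|p(u,a)-p(u',a')\|}\le2\Bigl(8+\sum_{w\ge2}2^{2w+1}e^{-2w}\Bigr).
\]
The series converges, which proves (3).
\end{proof}

\subsection{Universality}

To pass from sign matrices to arbitrary covariances we use the arcsine identity for Gaussian signs, in the way familiar from proofs of Grothendieck's inequality.

\begin{lemma}\label{l:signs}
There is an absolute constant $L$ with the following property. If $M$ is a symmetric $m\times m$ matrix with zero diagonal and $\|M\|\le1/4$, then there are sign matrices $E_1,\dots,E_L$ of norm at most $\sqrt{2L}$ with
\[
\Bigl\|M-\frac1L\sum_{a=1}^L(E_aE_a^\top-I)\Bigr\|\le\frac18 .
\]
\end{lemma}

\begin{proof}
Put $M'_{ij}=\sin(\pi M_{ij}/2)$. The operator norm is submultiplicative for entrywise products, so $\|M'\|\le\sinh(\pi/8)<1/2$. Let $y\sim\mathcal N(0,I+M')$ and let $\tau$ be its vector of signs. The arcsine identity gives $\mathbb E\tau_i\tau_j=\frac2\pi\arcsin M'_{ij}=M_{ij}$ for $i\neq j$.

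Write $y=y'+y''$ with independent Gaussian summands of covariances $I/2$ and $I/2+M'$. Given $y''$, the signs are independent, and the mean of $\tau_i$ is a fixed odd Lipschitz function of $y''_i$. Hoeffding's inequality and Gaussian concentration therefore show that $\tau$ is sub-Gaussian with an absolute constant. By \cite[Theorem~4.7.1]{Ver}, the empirical covariance of $Lm$ independent copies of $\tau$ has expected operator distance $O(L^{-1/2})$ from $I+M$. For a suitable $L$, some outcome has distance at most $1/8$. Use its vectors, divided by $\sqrt m$, as the columns of $E_1,\dots,E_L$. The norm bound follows from $\|\sum_aE_aE_a^\top\|\le2L$.
\end{proof}

\begin{theorem}\label{t:universal}
Theorem~C holds.
\end{theorem}

\begin{proof}
After adding an identity block to $\Sigma_0$, we may assume that $m=2^r$ with $r\ge2$. Apply Proposition~\ref{p:store} with $\Lambda=\sqrt{2L}$ and with $\sqrt\kappa$ in place of $\kappa$. Let $\eta>0$ be a small constant with $\eta\omega\le1$, and put $c=(\eta\omega)^2/8$. The off-diagonal part of $\Sigma_0$ has norm at most $2c$, so it equals $(\eta\omega)^2M$ with $\|M\|\le1/4$.

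The error in Lemma~\ref{l:signs} has zero diagonal, so the lemma can be applied again to twice this error. After $\lceil\log_2(1/\varepsilon)\rceil$ rounds we have $O(\log(1/\varepsilon))$ sign matrices $E_a$ and weights $w_a>0$ with
\[
\sum_aw_a\le2,\qquad\Bigl\|M-\sum_aw_a(E_aE_a^\top-I)\Bigr\|\le\varepsilon .
\]
Take independent Gaussian vectors with covariances $\Sigma_{E_a}$, and add the $m$ variables
\[
X=\eta\sum_a\sqrt{w_a}\,(Z_a^--Z_a^+)+\Psi^{1/2}\xi .
\]
Here $\xi$ is an independent standard normal vector. The diagonal matrix $\Psi=I+O(\eta^2)$ is chosen so that $X$ has the same variances as $\Sigma_0$. By Proposition~\ref{p:store}(2), the covariance of $X$ is within $\varepsilon$ of $\Sigma_0$.

Replacing $\xi$ by $X$ is a linear map at distance $O(\eta)$ from the identity. For small $\eta$ the joint covariance therefore has spectrum in $[1/\kappa,\kappa]$. The covariances of the old variables are unchanged, and in particular they vanish between different values of $a$. The concentration matrix changes only in the blocks among $X$ and the $Z_a^\pm$, and only by diagonal matrices. So there are $O(m\log(1/\varepsilon))$ new common edges. In total, the numbers of variables and of common edges are both $O(mr^\beta\log(1/\varepsilon))$. Finally, add independent standard normal variables until there are at most $s$ common edges per variable.
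\end{proof}

\section{Estimation}

\subsection{The threshold for consistency}

\begin{theorem}\label{t:consistent}
Fix $s$ and $\kappa$, and let $n\to\infty$. If $T/\log n\to\infty$, the risk of the thresholding estimator tends to zero uniformly on $\Cl_n(s,\kappa)$. Along any sequence on which $T/\log n$ is bounded, $\liminf\Risk_T(\Cl_n(s,\kappa))>0$.
\end{theorem}

\begin{proof}
In the first case $\lambda\to0$ by \eqref{e:lambda}. For each $\varepsilon>0$, Corollary~\ref{c:compress} and Lemma~\ref{l:threshold} bound the risk by $9(D\lambda^2+\varepsilon)+\kappa^2/T$. This proves the first assertion.

The second follows from a standard argument with matchings. Let $m=\lfloor n\min(s,1/2)\rfloor$. For a permutation $\pi$ of $\{1,\dots,m\}$, let $\Sigma_\pi$ have unit diagonal, entries $\rho$ at the pairs $\{i,m+\pi(i)\}$, and zeros elsewhere. For $0<\rho\le1-1/\kappa$ it lies in $\Cl_n(s,\kappa)$. At most $m!/\lceil m/2\rceil!$ permutations agree with a given one in at least $m/2$ places. So we can greedily choose $\lceil m/2\rceil!$ permutations whose matrices have pairwise squared Frobenius distances in $[2m\rho^2,4m\rho^2]$. The logarithm of their number has order $m\log n$. By \eqref{e:kl}, Lemma~\ref{l:fano} applies for a sufficiently small constant $\rho$. It bounds the risk from below by $m\rho^2/(4n)$.
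\end{proof}

\subsection{Rates of convergence}

The upper bound rests on a quantitative form of Fiedler's inequality \cite{Fiedler}, which says that the entrywise product of $\Sigma$ and $K$ dominates the identity matrix.

\begin{theorem}\label{t:upper}
For all $s,\kappa$ there are $C$ and $T_0$ such that the thresholding estimator has risk at most $C(\log T)^{-2}$ on $\Spat_n(s,\kappa)$ whenever $T\ge\max(T_0,(\log n)^2)$.
\end{theorem}

\begin{proof}
Choose points as in \eqref{e:spatial} and put $\mathcal E(X)=\sum_{i,j}X_{ij}^2\|p_i-p_j\|^2$. Apply Lemma~\ref{l:lip} with $X=Y=A$, and with $M$ the diagonal matrix listing one coordinate of the points. Summing over all coordinates gives $\mathcal E(B)\le\theta^2\mathcal E(A)$. By Lemma~\ref{l:minty},
\[
(1-\theta^2)\,\mathcal E(A)\le\mathcal E(A)-\mathcal E(B)=-4\sum_{i,j}\sigma_{ij}k_{ij}\|p_i-p_j\|^2\le8\kappa^2sn .
\]
Also $\mathcal E(\Sigma)\le(\mathcal E(A)+\mathcal E(B))/2\le\mathcal E(A)$.

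The hypothesis on $T$ gives $\lambda\le T^{-1/5}$ once $T_0$ is large. By \eqref{e:spatial}, at most $n+2sn/\lambda$ ordered pairs have distance at most $\log(1/\lambda)$. Hence
\[
\frac1n\sum_{i,j}\min(\sigma_{ij}^2,\lambda^2)\le\lambda^2+2s\lambda+\frac{8\kappa^2s}{(1-\theta^2)\log^2(1/\lambda)} .
\]
Now apply Lemma~\ref{l:threshold}.
\end{proof}

\begin{theorem}\label{t:lower}
Fix $s>0$. For every $\kappa>1$ there is a $\gamma$, and for every $\gamma>2$ there is a $\kappa$, such that the following holds with some $c,T_0>0$. If $T\ge T_0$ and $n\ge T(\log T)^\gamma$, then
\[
\Risk_T(\Spat_n(s,\kappa))\ge(\log T)^{-\gamma},\qquad
\inf_{\widehat\Sigma}\ \sup_{\Sigma\in\Spat_n(s,\kappa)}\mathbb E\|\widehat\Sigma-\Sigma\|\ge c .
\]
Both bounds already hold for a subfamily whose common graphs lie in one known graph, with degrees bounded independently of $n$ and $T$.
\end{theorem}

\begin{proof}
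Use Proposition~\ref{p:store} with $\Lambda=8$. If $\kappa$ is given, take any $\gamma>\beta$. If $\gamma$ is given, take $2<\beta<\gamma$. Let $m=2^r$ be the least power of two with $m\ge\max(8,64\omega^2)\,T$, and put
\[
\nu=\Bigl\lfloor\frac{c_1n}{m\,r^\beta(\log r)^2}\Bigr\rfloor
\]
for a small constant $c_1>0$. Since $r=\Theta(\log T)$, we have $\nu\ge1$ for large $T$.

Consider the $n\times n$ matrices $\Sigma_{E_1}\oplus\dots\oplus\Sigma_{E_\nu}\oplus I$, where the $E_a$ are sign matrices of norm at most $8$. Place the $\nu$ point configurations and the remaining single points far apart. By Proposition~\ref{p:store}(3) and the degree bound, all these matrices lie in $\Spat_n(s,\kappa)$ if $c_1$ is small enough.

At least half of all sign matrices have norm at most $8$. Indeed, for a uniformly random $E$ and unit vectors $x,y$, Hoeffding's inequality gives $\mathbb P(|x^\top Ey|>4)\le2e^{-8m}$. A $1/4$-net of the sphere with at most $9^m$ points then gives $\mathbb P(\|E\|>8)\le2\cdot81^me^{-8m}<1/2$.

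Again by Hoeffding's inequality, a Hamming ball of radius $\nu m^2/4$ contains at most a fraction $e^{-\nu m^2/8}$ of all $\nu$-tuples of sign matrices. So we can greedily select at least $2^{-\nu}e^{\nu m^2/8}\ge e^{\nu m^2/16}$ admissible tuples such that any two satisfy
\[
\nu m\le\sum_a\|E_a-E'_a\|_\Fr^2\le4\nu m .
\]
By Proposition~\ref{p:store}(1), the corresponding distributions have pairwise divergences at most $\omega^2\nu m\le\nu m^2/(64T)$. Their covariance matrices have Frobenius distances at least $\frac\omega2\sqrt{\nu m}$. For any two tuples, some $a$ has $\|E_a-E'_a\|_\Fr^2\ge m$ and hence $\|E_a-E'_a\|\ge1$. So the operator distances are at least $\omega/2$.

Lemma~\ref{l:fano} now gives an expected operator norm error of at least $\omega/8$, and
\[
\Risk_T(\Spat_n(s,\kappa))\ge\frac{\omega^2\nu m}{32n}\ge\frac{c_1\omega^2}{64\,r^\beta(\log r)^2}.
\]
For large $T$ this exceeds $(\log T)^{-\gamma}$.
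\end{proof}

\section{Examples and a conjecture}

\begin{example}
The bound on $n$ in Theorem~C cannot be improved to $O(m)$, even for a fixed accuracy. Take $\Sigma_0=I+cO$, where $O$ is the orthogonal sign matrix used above. After any $D$ entries in each row are removed, the squares of the remaining entries sum to at least $c^2(m-D-1)$. A perturbation of operator norm at most $c/2$ has Frobenius norm at most $c\sqrt m/2$. For the perturbed matrix the corresponding sum is thus at least $c^2m/5$, once $m$ is large compared with $D$. If it were a principal submatrix of a member of $\Cl_n(s,\kappa)$ with $n=O(m)$, this would contradict Theorem~A.
\end{example}

\begin{example}\label{ex:known}
The slow rates are caused entirely by not knowing $G$ and $H$. Let $\Sigma,\Sigma'\in\M(G,H)$ have spectra in $[1/\kappa,\kappa]$. Put $X=\Sigma-\Sigma'$, and let $X^\circ$ be the restriction of $X$ to the diagonal and to the edges of $G\cap H$. At every other position, either $X$ or $K'-K=KXK'$ vanishes. Hence
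\[
\kappa^{-2}\|X\|_\Fr^2\le\tr(XKXK')=\tr\bigl(X^\circ(K'-K)\bigr)\le\kappa^2\|X^\circ\|_\Fr\|X\|_\Fr ,
\]
so $\|X\|_\Fr\le\kappa^4\|X^\circ\|_\Fr$. Among the matrices in $\M(G,H)$ with spectrum in $[1/\kappa,\kappa]$, choose one closest to the sample covariance in these positions. Each $s_{ij}$ has variance at most $2\kappa^2/T$, so this estimator has risk at most
\[
\frac{8\kappa^{10}\,(n+2|E_G\cap E_H|)}{nT}.
\]
This is the parametric rate suggested by the dimension theorem of \cite{BKKR}. It holds whether or not the model is smooth.
\end{example}

The tower in Theorem~\ref{t:local} has a single source: deleting entries of a matrix can greatly increase its operator norm. For spatial graphs the commutator argument of Theorem~\ref{t:upper} avoids this step, but it gives nothing for expanders. We expect that a power of the logarithm is the right order in general.

\begin{conjecture}
For all $s,\kappa$ there is an $\alpha>0$ such that $\Risk_T(\Cl_n(s,\kappa))\le(\log T)^{-\alpha}$ whenever $T$ is large and $T\ge(\log n)^2$.
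\end{conjecture}

\end{document}
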